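\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\dfn}[1]{{\bf #1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}

\title[The outer spectral radius at finite length]{The outer spectral radius formula at finite length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pascoe's formula expresses the outer spectral radius of a tuple of $n$ by $n$ matrices as a limit of $k$-th roots of norms of combinations of products of length $k$. We estimate these norms for every finite $k$. If the tuple has row norm at most $1$ and outer spectral radius at most $r<1$, they are at most $4e\|M^k\|$, where $M$ is an explicit $n$ by $n$ Toeplitz contraction with spectrum $\{r\}$. The factor $4e$ can be replaced by one which tends to $1$ as $k(1-r)/n\to\infty$. Thus, up to an absolute constant, the slowest such tuple is a single matrix. We also prove a homogeneous form of the estimate with the best constant, bound the condition number in Popescu's similarity theorem, and show that, for fixed $r$ and large $n$, the worst case decay of the associated completely positive maps begins at time about $n(1+r)/(1-r)$.
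\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

The \dfn{outer spectral radius} of a tuple $X=(X_1,\ldots,X_d)\in M_n(\C)^d$ is
$$\hat\rho(X)=\sqrt{\rho\left(\sum\overline{X_i}\otimes X_i\right)},$$
where $\rho$ is the ordinary spectral radius. Its square is the spectral radius of the completely positive map $\phi_X(H)=\sum X_iHX_i^*$. It occurs in the work of Blondel and Nesterov \cite{BN} and of Popescu \cite{Popescu}, and was named and studied by Pascoe \cite{Pascoe}. The \dfn{row norm} of $X$ is $\|X\|=\|\phi_X(I)\|^{1/2}$. Using the Euclidean operator norm, put
$$G_k(X)=\sup_{\sum|a_{i_1,\ldots,i_k}|^2=1}\left\|\sum a_{i_1,\ldots,i_k}X_{i_1}\cdots X_{i_k}\right\|.$$
Pascoe's Gelfand type formula \cite[Theorem 1.1]{Pascoe} states that
\begin{equation}\label{gelfand}
\hat\rho(X)=\lim_{k\to\infty}G_k(X)^{1/k}.
\end{equation}
It leaves open how large $G_k(X)$ can be at a given $k$. We answer this up to an absolute constant.

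Throughout, $n\geq2$ and $0<r<1$. Let $J$ be the $n$ by $n$ matrix with ones on the subdiagonal and zeros elsewhere. Define the \dfn{model matrix} and the \dfn{critical length} by
$$M=(rI+J)(I+rJ)^{-1},\qquad k_*=(n-1)\frac{1+r}{1-r}.$$
The matrix $M$ is a Toeplitz contraction with spectrum $\{r\}$.

\begin{theorem}\label{main}
Let $X\in M_n(\C)^d$ satisfy $\|X\|\leq1$ and $\hat\rho(X)\leq r$. For every $k\geq1$,
$$G_k(X)\leq\|\phi_X^k(I)\|^{1/2}\leq4e\,\|M^k\|.$$
If $k>k_*$, the factor $4e$ may be replaced by $(1-k_*/k)^{-2}$.
\end{theorem}
Theorem \ref{main} is proved in Section \ref{mainproof}.

The tuple $(M,0,\ldots,0)$ satisfies the hypotheses and has $G_k=\|M^k\|$. So the theorem determines the largest value of $G_k$ within a factor $4e$ for all $n,d,k,r$, and within a factor tending to $1$ as $k/k_*\to\infty$. The proof also gives this value, up to absolute constants, as an explicit partial sum of the first column of $M^k$. We do not know whether $4e$ can be replaced by $1$.

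There is also a homogeneous estimate, from which \eqref{gelfand} follows on taking roots.

\begin{theorem}\label{binomial}
For every $X\in M_n(\C)^d$ and every $k\geq n$,
$$\frac{\hat\rho(X)^k}{\sqrt n}\leq G_k(X)\leq\binom{k}{n-1}\|X\|^{n-1}\hat\rho(X)^{k-n+1}.$$
The constant $\binom{k}{n-1}$ is best possible for each $n$, $d$ and $k$.
\end{theorem}
Theorem \ref{binomial} is proved in Section \ref{binomialproof}.

\subsection{Earlier estimates}
For one matrix the question is classical. Pt\'ak \cite{Ptak} showed that $M$ maximizes $\|A^n\|$ among $n$ by $n$ contractions with $\rho(A)\leq r$; see also \cite{PY}. Binomial bounds for higher powers go back to Young \cite{Young1,Young2}. We claim no novelty for $d=1$. That theory rests on the characteristic polynomial and triangular form, which a general tuple lacks. One can apply spectral bounds for a single operator, such as those of Szehr, Reeb and Wolf \cite{SRW}, to $\phi_X$, but the relevant dimension is then $n^2$ instead of $n$.

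For the joint spectral radius $\rho(X)$, inequalities at finite length begin with Bochi \cite{Bochi}, and Breuillard \cite{Breuillard} gave versions with polynomial constants. Recently Colbrook and Stepaniants \cite[Theorem 2.1]{CS} proved that a product of length $k$ from a family of contractions with $\rho(X)>0$ has norm at most
$$n\left(\frac{2en^2}{n-1}\right)^{n-1}k^{n-1}\rho(X)^{k-n+1}.$$
These results concern a different radius and are not implied by ours. In the corresponding bound of Theorem \ref{binomial}, the coefficient of $k^{n-1}$ is at most $1/(n-1)!$. From \cite{Bochi,CS} we take the idea of working with the $n$ singular values of a nearly extremal change of norm.

\subsection{A quantitative Popescu theorem}
Popescu \cite{Popescu} proved that $\hat\rho(X)=\inf_S\|S^{-1}XS\|$, where $S\in GL_n(\C)$ acts on each coordinate; an elementary proof is in \cite{Pascoe}. Shalit and Shamovich attach a spectral radius to every finite dimensional operator space $\E$ and show \cite[Corollary 2.12]{SS} that
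\begin{equation}\label{osradius}
\rho_\E(X)=\inf_{S\in GL_n(\C)}\|S^{-1}XS\|,\qquad X\in M_n(\E).
\end{equation}
The reader may take \eqref{osradius} as the definition. The row norm gives $\rho_\E=\hat\rho$. Our method bounds the similarity.

\begin{theorem}\label{similarity}
Let $X\in M_n(\E)$ satisfy $\|X\|\leq1$ and $\rho_\E(X)\leq r$, and let $r<t<1$. There is $S\in GL_n(\C)$ with $\|S^{-1}XS\|\leq t$ and
$$\|S\|\|S^{-1}\|\leq\kappa:=\frac{t(1-r^2)}{t^2-r^2}\left(\frac{1-rt}{t-r}\right)^{n-2}.$$
For each $n,r,t$, no smaller constant works for all $\E$. For the row norm, the best constant is at least $\left(t(1-r^2)/(t^2-r^2)\right)^{n-1}$, which equals $\kappa$ when $n=2$.
\end{theorem}

\begin{corollary}\label{holder}
If $X,Y\in M_n(\C)^d$ have row norm at most $1$, then
$$|\hat\rho(X)-\hat\rho(Y)|\leq2\|X-Y\|^{1/n}.$$
\end{corollary}
Both are proved in Section \ref{simproof}. The analogue of Corollary \ref{holder} for the joint spectral radius, with constant $n(2n+1)$, is \cite[Theorem 2.3]{CS}.

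\subsection{Dynamics of completely positive maps}
Suppose the Kraus operators of a quantum channel leave a subspace of codimension $n$ invariant, and let $X_i^*$ be their compressions to its orthogonal complement. Then $\|\phi_X^k(I)\|$ is the largest probability of being outside the subspace after $k$ steps. In the worst case this probability falls abruptly at the critical length.

\begin{corollary}\label{cutoff}
Fix $r$ and $0<\varepsilon<1$.
\begin{enumerate}
\item There is $\gamma<1$, depending only on $r$ and $\varepsilon$, such that $\|\phi_X^k(I)\|\leq\gamma^{n-1}$ whenever $X\in M_n(\C)^d$, $\|X\|\leq1$, $\hat\rho(X)\leq r$ and $k\geq(1+\varepsilon)k_*$.
\item As $n\to\infty$, $\|M^k\|\to1$ uniformly for $k\leq(1-\varepsilon)k_*$.
\end{enumerate}
\end{corollary}
Corollary \ref{cutoff} is proved in Section \ref{cutoffproof}.

\section{Preliminaries}

We write $N=n-1$, and $[w^m]f$ for the $m$-th Taylor coefficient of $f$, which is zero if $m<0$. Let
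$$b(w)=\frac{r+w}{1+rw}.$$
Identify $\C^n$ with the polynomials of degree at most $N$ in the Hardy space $H^2$. Then $M^k=b(J)^k$ is multiplication by the inner function $b^k$ followed by truncation.

\subsection{Admissible maps}
For every $X\in M_n(\C)^d$,
\begin{equation}\label{compare}
\hat\rho(X)^{2k}\leq\|\phi_X^k(I)\|,\qquad G_k(X)^2\leq\|\phi_X^k(I)\|\leq nG_k(X)^2.
\end{equation}
The first inequality holds because $\|\phi_X^k\|=\|\phi_X^k(I)\|$. For the others, let $W$ run over the $d^k$ products of length $k$. Then $G_k(X)^2$ is the maximum of $\sum_W|\langle Wx',x\rangle|^2$ over unit vectors $x,x'$, and summing this expression as $x'$ runs through an orthonormal basis gives $\langle\phi_X^k(I)x,x\rangle$.

Let $P$ be a positive invertible operator on a Hilbert space, with at most $n$ points in its spectrum. List these, with repetitions if necessary, as
$$\lambda_0\geq\lambda_1\geq\cdots\geq\lambda_N.$$
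A map given by a finite sum $\phi(H)=\sum Z_iHZ_i^*$ is \dfn{admissible} for $(P,r)$ if
$$\phi(I)\leq I\quad\text{and}\quad\phi(P)\leq r^2P.$$
If $\|X\|\leq1$ and $\hat\rho(X)<r$, then $\phi_X$ is admissible with $P=\sum_{j\geq0}r^{-2j}\phi_X^j(I)$. This is the Lyapunov matrix of \cite{Pascoe} for $X/r$.

\subsection{Staircases}
Let $g_1\geq\cdots\geq g_n\geq0$. For $0\leq m\leq N$ let
$$\ell_m(\mu)=g_{m+1}+\frac{\alpha_m\mu}{1+\tau_m\mu},\qquad\alpha_m,\tau_m\geq0,$$
and assume $\ell_m(\infty)=g_m$ for $m\geq1$. The \dfn{staircase} with steps $\ell_m$ is
$$h(\lambda)=g_n+\sum_{m=0}^N\big(\ell_m(\lambda/\lambda_m)-g_{m+1}\big).$$
For each $0\leq i\leq N$, rearranging the constants gives
\begin{equation}\label{split}
\begin{split}
h(\lambda)=\ell_i(\lambda/\lambda_i)&+\sum_{m<i}\big(\ell_m(\lambda/\lambda_m)-\ell_m(0)\big)\\
&-\sum_{m>i}\big(\ell_m(\infty)-\ell_m(\lambda/\lambda_m)\big).
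\end{split}
\end{equation}
The first part of the next lemma is the easy direction of the interpolation theory of quadratic norms of Foia\c{s}--Lions and Donoghue \cite{FL,Donoghue}.

\begin{lemma}\label{stair}
Let $h$ be a staircase.
\begin{enumerate}
\item If $\phi$ is admissible for $(P,r)$, then $\phi(h(P))\leq h(r^2P)$.
\item For $\mu>0$, $\ \ell_N(\mu)I\leq h(\mu P)\leq\ell_0(\mu)I$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf(1)} The inequality holds for the functions $1$ and $\lambda$, so it suffices to treat $f(\lambda)=\lambda/(1+\tau\lambda)$ with $\tau>0$. Diagonalizing $P$ shows that
$$\langle f(P)x,x\rangle=\min_{x=x'+x''}\left(\langle Px',x'\rangle+\tau^{-1}\|x''\|^2\right).$$
A decomposition of $x$ gives one of each $Z_i^*x$. Hence
\begin{align*}
\langle\phi(f(P))x,x\rangle&\leq\langle\phi(P)x',x'\rangle+\tau^{-1}\langle\phi(I)x'',x''\rangle\\
&\leq\langle r^2Px',x'\rangle+\tau^{-1}\|x''\|^2.
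\end{align*}
The minimum of the last expression is $\langle f(r^2P)x,x\rangle$.

{\bf(2)} The function $h$ is nondecreasing. By \eqref{split} with $i=0$ and $i=N$, we have $h(\mu\lambda_0)\leq\ell_0(\mu)$ and $h(\mu\lambda_N)\geq\ell_N(\mu)$.
\end{proof}

\section{Powers of the model matrix}

Fix $k\geq1$. Put $K=k(1-r^2)$ and
$$c_m=[w^m]b^k,\qquad s_m=\sum_{l\leq m}c_l,\qquad\xi_m=\sum_{l\leq m}s_l.$$
Thus $M^k=(c_{i-j})_{0\leq i,j\leq N}$. Also $c_0=r^k$, $|c_m|\leq1$, the $c_m$ decay exponentially, and $\sum c_m=1$. Their asymptotics for fixed $r$ are studied in \cite{SZ,BFZ}. We need inequalities valid for all parameters, and derive them from the equation $(r+w)(1+rw)(b^k)'=Kb^k$, that is,
\begin{equation}\label{rec}
r(m+1)c_{m+1}+(1+r^2)mc_m+r(m-1)c_{m-1}=Kc_m.
\end{equation}

\subsection{Positivity of partial sums}
The following is a discrete relative of Feldheim's inequality for alternating sums of Laguerre polynomials.

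\begin{lemma}\label{positive}
The Taylor coefficients $\sigma_m=s_m+s_{m-1}$ of $b(w)^k\frac{1+w}{1-w}$ are nonnegative.
\end{lemma}
\begin{proof}
Let $\omega_m=K-(1-r)^2m$, and let $m_0\geq1$ be the least integer with $\omega_{m_0}\leq0$.

Since $c_m+c_{m-1}=\sigma_m-\sigma_{m-1}$, we can write \eqref{rec} as
$$r\big[(m+1)\sigma_{m+1}-2\sigma_m-(m-1)\sigma_{m-1}\big]=\omega_mc_m.$$
Multiply by $\sigma_m$, use $c_m\sigma_m=s_m^2-s_{m-1}^2$, and sum from $0$ to $m$. The result is
$$r(m+1)\sigma_m\sigma_{m+1}=r\sum_{l\leq m}(2\sigma_l^2-\sigma_{l-1}\sigma_l)+\omega_ms_m^2+(1-r)^2\sum_{l<m}s_l^2.$$
The first sum is at least $\sum_{l\leq m}\sigma_l^2>0$. So $\sigma_m\sigma_{m+1}>0$ for $0\leq m<m_0$. As $\sigma_0>0$, the numbers $\sigma_0,\ldots,\sigma_{m_0}$ are positive.

For $m\geq m_0$, \eqref{rec} says that $a_m=mc_m$ satisfies $a_{m+1}+a_{m-1}=-\gamma_ma_m$ with $\gamma_m\geq2$. Hence $(|a_m|)_{m\geq m_0-1}$ is convex. It tends to zero, so it is nonincreasing. It follows that
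$$a_{m-1}a_m=-\gamma_ma_m^2-a_ma_{m+1}\leq0\qquad(m\geq m_0).$$
Thus, from $m_0$ on, the $c_m$ alternate in sign and do not increase in modulus. Therefore $|1-s_{m-1}|\leq|c_m|\leq1$ for $m\geq m_0$. So $s_m\geq0$ for $m\geq m_0-1$, which proves the remaining cases.
\end{proof}

\subsection{The initial positive coefficients}
Let $p$ be the largest integer such that $c_0,\ldots,c_p>0$. It is finite by the alternation just proved, and $p\geq1$ because $rc_1=Kc_0$.

\begin{lemma}\label{arch}
The ratio $\xi_{m-1}/\xi_m$ is nondecreasing for $0\leq m\leq p$, and $s_p\geq1$.
\end{lemma}
\begin{proof}
Let $\varrho_m=c_{m-1}/c_m$, so that $0=\varrho_0<\varrho_1$. For $0\leq m<p$,
$$r(m+1)/\varrho_{m+1}=K-(1+r^2)m-r(m-1)\varrho_m.$$
If $1\leq m<p$ and $\varrho_{m-1}\leq\varrho_m$, the right side is smaller at $m$ than at $m-1$, so $\varrho_m\leq\varrho_{m+1}$. By induction, $\varrho_m$ is nondecreasing for $0\leq m\leq p$. Then so is $s_m/c_m=\sum_{l\geq0}c_{m-l}/c_m$, term by term, and hence so is $s_{m-1}/s_m=1-c_m/s_m$. Repeating this step with $s$ in place of $c$ gives the first claim.

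Let $f=\sum_{m\leq p}c_mw^m$. By \eqref{rec},
$$(r+w)(1+rw)f'-Kf=-r(p+1)c_{p+1}w^p+rpc_pw^{p+1},$$
which is nonnegative on $[0,1]$. So $f/b^k$ is nondecreasing there. Its values at $0$ and $1$ are $1$ and $s_p$.
\end{proof}

When $N\leq p$ we put $y=\xi_{N-1}/\xi_N\in(0,1)$. By Lemma \ref{arch},
\begin{equation}\label{geom}
s_N=(1-y)\xi_N,\qquad\xi_m\leq\xi_Ny^{N-m}\quad\text{for all }m\leq p.
\end{equation}

\begin{proposition}\label{lower}
$\|M^k\|\geq s_{\min(N,p)}/e$.
\end{proposition}
\begin{proof}
Passing to a leading principal submatrix, we may assume $N\leq p$. The vectors $(y^{j/2})_{0\leq j\leq N}$ and $(y^{(N-i)/2})_{0\leq i\leq N}$ have norm at most $(1-y)^{-1/2}$. Testing $M^k$ on them gives
$$\|M^k\|\geq(1-y)\sum_{l=0}^N(l+1)c_{N-l}\,y^{l/2}.$$
The positive weights $(l+1)c_{N-l}$ have sum $\xi_N$, and by \eqref{geom},
$$\sum_{l=0}^N(l+1)c_{N-l}\,\frac l2=\sum_{m<N}\xi_m\leq\xi_N\frac{y}{1-y}.$$
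Jensen's inequality gives $\|M^k\|\geq s_N\,y^{y/(1-y)}$. Finally, $y\log(1/y)\leq1-y$.
\end{proof}

\section{Construction of a sequence of Lyapunov matrices}

The upper bound uses a different function of $P$ at each of the $k$ steps. As in the Schur test, the weights are quotients of two positive solutions of a linear equation. One solution runs forward in time and the other backward. Put
$$q(w)=(1+w)(1+rw)^2=\sum q_iw^i,\qquad\nu(w)=\frac{q(w)}{(1-w)^2}=\sum\nu_mw^m.$$

\begin{proposition}\label{lyapunov}
Let $\phi_0,\ldots,\phi_{k-1}$ be admissible for $(P,r)$, and let $\Phi=\phi_0\circ\cdots\circ\phi_{k-1}$. For every integer $L\geq0$,
$$\|\Phi(I)\|^{1/2}\leq\frac{[w^{N+L}](b^k\nu)}{\nu_L}.$$
\end{proposition}
\begin{proof}
{\bf(1) The weights.} Fix $\varepsilon>0$. For $j\geq0$ and $m\in\mathbb Z$ let
$$U_j(w)=b(w)^j\frac{(1+w)(1+rw)}{(1-w)^2},\qquad u_m^j=\varepsilon+[w^{m+L-1}]U_j.$$
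Here and below the superscript on $u,v,g,\ell$ is an index. We have
$$(1-w)U_j=(1+rw)\,b^j\frac{1+w}{1-w},\qquad U_j-U_{j+1}=(1-r)\,b^j\frac{1+w}{1-w}.$$
Both have nonnegative coefficients, by Lemma \ref{positive} for $j\geq1$ and trivially for $j=0$. So $u_m^j$ is positive, nondecreasing in $m$ and nonincreasing in $j$. Since $(1+rw)U_j=(r+w)U_{j-1}$,
\begin{equation}\label{lattice}
u_{m+1}^j+ru_m^j=ru_{m+1}^{j-1}+u_m^{j-1}\qquad(j\geq1).
\end{equation}
For $0\leq j\leq k-1$ let $v_m^j=u_{n-m}^{k-1-j}$. This reflection exchanges the two sides of \eqref{lattice}, so $v$ also satisfies \eqref{lattice} for $1\leq j\leq k-1$. The quotient $g_m^j=v_m^j/u_m^j$ is nonincreasing in $m$ and nondecreasing in $j$. Let $h_j$ be the staircase with steps
$$\ell_m^j(\mu)=\frac{rv_{m+1}^j+v_m^j\mu}{ru_{m+1}^j+u_m^j\mu},\qquad0\leq m\leq N.$$
The step $\ell_m^j$ rises from $g_{m+1}^j$ at $0$ to $g_m^j$ at $\infty$, as required.

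{\bf(2) Consecutive staircases.} We claim that
\begin{equation}\label{chain}
h_j(r^2P)\leq h_{j-1}(P)\qquad(1\leq j\leq k-1).
\end{equation}
Fix $m$, and let $A(\mu)=\ell_m^j(r^2\mu)$ and $B(\mu)=\ell_m^{j-1}(\mu)$. By \eqref{lattice} for $u$ and $v$, and by the monotonicity of $g$ in $j$,
\begin{equation}\label{three}
A(1)=B(1),\qquad A(0)\geq B(0),\qquad A(\infty)\geq B(\infty).
\end{equation}
The denominators of $A$ and $B$ are multiples of $1+\tau_A\mu$ and $1+\tau_B\mu$, where
$$\frac{\tau_A}{1+\tau_A}=\frac{ru_m^j}{u_{m+1}^j+ru_m^j}\leq\frac{u_m^{j-1}}{ru_{m+1}^{j-1}+u_m^{j-1}}=\frac{\tau_B}{1+\tau_B}.$$
Here we used \eqref{lattice} and $u_m^j\leq u_m^{j-1}$. Thus $\tau_A\leq\tau_B$. Now
\begin{align*}
A(\mu)-A(0)&=\big(A(1)-A(0)\big)\,\mu\,\frac{1+\tau_A}{1+\tau_A\mu},\\
A(\infty)-A(\mu)&=\big(A(\infty)-A(1)\big)\,\frac{1+\tau_A}{1+\tau_A\mu},
\end{align*}
and likewise for $B$. As a function of $\tau$, the quotient $(1+\tau)/(1+\tau\mu)$ is nondecreasing if $\mu\leq1$ and nonincreasing if $\mu\geq1$. With \eqref{three}, this gives
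\begin{align*}
A(\mu)-A(0)&\leq B(\mu)-B(0)&&(\mu\leq1),\\
A(\infty)-A(\mu)&\geq B(\infty)-B(\mu)&&(\mu\geq1).
\end{align*}
Expand $h_j(r^2\lambda_i)$ and $h_{j-1}(\lambda_i)$ by \eqref{split} with the index $i$. The first terms agree. For $m<i$ we have $\mu=\lambda_i/\lambda_m\leq1$, and for $m>i$ we have $\mu\geq1$. So the last two inequalities compare the remaining terms, and $h_j(r^2\lambda_i)\leq h_{j-1}(\lambda_i)$. This proves \eqref{chain}.

{\bf(3) The endpoints.} By Lemma \ref{stair}(1) and \eqref{chain}, applied repeatedly,
$$\Phi(h_{k-1}(P))\leq h_0(r^2P).$$
From the definition of $v$, we have $\ell_0^0(r^2)=R$ and $\ell_N^{k-1}(1)=1/R$, where
$$R=\frac{ru_n^{k-1}+u_N^{k-1}}{u_1^0+ru_0^0}=\frac{u_n^k+ru_N^k}{u_1^0+ru_0^0}=\frac{(1+r)\varepsilon+[w^{N+L}](b^k\nu)}{(1+r)\varepsilon+\nu_L}.$$
Lemma \ref{stair}(2) now gives $R^{-1}\Phi(I)\leq RI$. Let $\varepsilon\to0$.
\end{proof}

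\section{The outer spectral radius formula at finite length}

\subsection{Comparison with the model matrix}\label{mainproof}

\begin{proposition}\label{upper}
Let $\Phi$ be a composition of $k$ maps which are admissible for $(P,r)$.
\begin{enumerate}
\item $\|\Phi(I)\|^{1/2}\leq4s_{\min(N,p)}$.
\item If $k>k_*$, then $\|\Phi(I)\|^{1/2}\leq(1-k_*/k)^{-2}c_N$.
\end{enumerate}
\end{proposition}
\begin{proof}
{\bf(1)} Since $\|\Phi(I)\|\leq1\leq s_p$, we may assume $N\leq p$. With $y$ as in \eqref{geom}, consider the probability distribution $\pi_m=\nu_my^m/\nu(y)$ on the nonnegative integers. Its mean is
$$\frac{y\nu'(y)}{\nu(y)}=\frac y{1+y}+\frac{2ry}{1+ry}+\frac{2y}{1-y}\leq\frac32+\frac{2y}{1-y}.$$
Choose $L$ with $\pi_L$ maximal. Spreading each mass $\pi_m$ uniformly over $[m,m+1]$ adds $1/2$ to the mean and gives a density on $[0,\infty)$ bounded by $\pi_L$. Such a density has mean at least $1/(2\pi_L)$. Hence
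$$1/\pi_L\leq4/(1-y).$$

Suppose first that $N+L\leq p$. By Proposition \ref{lyapunov} and \eqref{geom},
$$\|\Phi(I)\|^{1/2}\leq\frac{\sum q_i\xi_{N+L-i}}{\nu_L}\leq\frac{\xi_Nq(y)}{\nu_Ly^L}=\frac{(1-y)s_N}{\pi_L}\leq4s_N.$$

Suppose next that $N+L>p$, so that $L\geq1$. We claim that $y^{1-L}\leq3$, and may assume $L\geq2$. From $\nu_m=\sum q_i\max(m+1-i,0)$ and $q'(1)\leq\frac32q(1)$ we obtain
$$\nu_L-\nu_{L-1}\leq q(1),\qquad\nu_{L-1}\geq\left(L-\tfrac32\right)q(1).$$
As $\pi_L\geq\pi_{L-1}$, it follows that $1/y\leq\nu_L/\nu_{L-1}\leq\frac{2L-1}{2L-3}$. With $x=\frac1{2(L-1)}\leq\frac12$,
$$\log y^{1-L}\leq\frac1{2x}\log\frac{1+x}{1-x}\leq\log3,$$
because the middle expression increases with $x$. This proves the claim. By Lemma \ref{arch} and \eqref{geom},
$$\|\Phi(I)\|^{1/2}\leq1\leq s_p\leq(1-y)\xi_p\leq s_Ny^{N-p}\leq s_Ny^{1-L}\leq3s_N.$$

{\bf(2)} Since $K/N=(1+r)^2k/k_*>(1+r)^2$, there is $z\in(0,1)$ with
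$$K/N=1+r^2+r(z+1/z).$$
We claim that $c_m>0$ and $c_{m-1}\leq zc_m$ for $0\leq m\leq N$. This is clear for $m=0$. If it holds up to some $m<N$, then \eqref{rec} gives
$$r(m+1)c_{m+1}\geq\big(K-(1+r^2)N-rNz\big)c_m=rNc_m/z,$$
so it holds for $m+1$. Thus $c_{N-l}\leq z^lc_N$ for $l\geq0$, and Proposition \ref{lyapunov} with $L=0$ gives $\|\Phi(I)\|^{1/2}\leq\nu(z)c_N$. Finally, put
$$\delta=\frac{4z}{(1-z)^2}=\frac{4r}{(1+r)^2}\cdot\frac{k_*}{k-k_*}\leq\frac{k_*}{k-k_*}.$$
Then $\nu(z)\leq(1+z)(1+\delta)\leq(1+\delta)^2\leq(1-k_*/k)^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first inequality is in \eqref{compare}. Since $M$ and $k_*$ depend continuously on $r$, we may assume $\hat\rho(X)<r$. Then $\phi_X$ is admissible. Combine Proposition \ref{upper}(1) with Proposition \ref{lower}, and Proposition \ref{upper}(2) with $c_N\leq\|M^k\|$.
\end{proof}

\subsection{The binomial bound}\label{binomialproof}

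\begin{proof}[Proof of Theorem \ref{binomial}]
The lower bound follows from \eqref{compare}. For the upper bound we may assume $\|X\|=1$ and $\hat\rho(X)<1$. Take $r\in(\hat\rho(X),1)$, and $P$ such that $\phi_X$ is admissible for $(P,r)$.

For a finite family $x=(x_\alpha)$ of vectors in $\C^n$, let $\|x\|^2=\sum\|x_\alpha\|^2$, and let matrices act on each member. Put $Vx=(X_i^*x_\alpha)_{i,\alpha}$. Admissibility says that
$$\|Vx\|\leq\|x\|,\qquad\|P^{1/2}Vx\|\leq r\|P^{1/2}x\|.$$
For $0\leq m\leq N$, let $F(m,k)$ be the supremum of $\|V^kx\|$ over all families with $\|x\|\leq1$ and $\|P^{1/2}x\|^2\leq\lambda_{N-m}$. Then
$$F(m,k)\leq1,\qquad F(0,k)\leq r^k,\qquad F(N,k)=\|\phi_X^k(I)\|^{1/2}.$$
Let $m,k\geq1$ and let $x$ be such a family. Write $Vx=x'+x''$, where $x'$ is the component in the eigenspaces of $P$ with eigenvalue at least $\lambda_{N-m}$. Then $\|P^{1/2}x'\|^2\leq r^2\lambda_{N-m}$, which forces $\|x'\|\leq r$. Also $\|x''\|\leq1$, which forces $\|P^{1/2}x''\|^2\leq\lambda_{N-m+1}$. Therefore
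$$F(m,k)\leq rF(m,k-1)+F(m-1,k-1).$$
By Pascal's rule and induction, $F(m,k)\leq\binom kmr^{k-m}$ for $k\geq m$. Take $m=N$ and let $r\downarrow\hat\rho(X)$.

For sharpness take $X=(M,0,\ldots,0)$, so that $G_k(X)\geq c_N$. Since $b(rw)/r=(1+w)/(1+r^2w)$, we have $c_N/r^{k-N}\to\binom kN$ as $r\to0$.
\end{proof}

\section{Similarity and dynamics}

In this section $z=(t-r)/(1-rt)$, so that $0<z<1$ and $b(z)=t$. Since $(1-rt)(t+r)-t(1-r^2)=r(1-t^2)>0$,
\begin{equation}\label{kappa}
\kappa\leq z^{-N}\leq(t-r)^{-N}.
\end{equation}

\subsection{The condition number}\label{simproof}

\begin{proof}[Proof of Theorem \ref{similarity}]
{\bf(1) The upper bound.} The matrices with $\|S\|=1$ and $\|S^{-1}\|\leq C$ form a compact set, so we may assume $\rho_\E(X)<r$. Realize $\E$ on a Hilbert space $\mathcal K$, and regard $X$ as an operator on $\C^n\otimes\mathcal K$. Choose $S_0$ with $\|S_0^{-1}XS_0\|\leq r$. Then $\phi(H)=XHX^*$ is admissible with $P=S_0S_0^*\otimes I$.

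Put $\theta=(1-t^2)/(t^2-r^2)$, so that $1+r^2\theta=t^2(1+\theta)$. Let $h$ be the staircase with steps
$$\ell_0(\mu)=z^2(1+\theta\mu),\qquad\ell_m(\mu)=z^{2m}\frac{rz+\mu}{r/z+\mu},\qquad\ell_N(\mu)=\frac{z^{2N}\mu}{r^2\theta+\mu},$$
where $0<m<N$. Every step satisfies $\ell(r^2)=t^2\ell(1)$.

For any step $\ell$, let $f=\ell-\ell(0)$. Then $f(r^2)\leq t^2f(1)$, and $f(r^2\mu)/f(\mu)$ is nondecreasing in $\mu$. So $f(r^2\mu)\leq t^2f(\mu)$ for $\mu\leq1$. For $m\geq1$ and all $\mu>0$, monotonicity gives
$$\ell_m(\infty)-\ell_m(r^2\mu)\geq t^2\big(\ell_m(\infty)-\ell_m(\mu)\big).$$
By \eqref{split}, $h(r^2\lambda_i)\leq t^2h(\lambda_i)$ for each $i$. Lemma \ref{stair} gives $\phi(h(P))\leq t^2h(P)$. Hence $S=h(S_0S_0^*)^{1/2}$ satisfies $\|S^{-1}XS\|\leq t$, and
$$\|S\|^2\|S^{-1}\|^2\leq\frac{\ell_0(1)}{\ell_N(1)}=z^{2-2N}t^2(1+\theta)^2=\kappa^2.$$

{\bf(2) Optimality.} Let $\E$ be the diagonal matrices of size $2^n$, so that $M_n(\E)$ consists of $2^n$-tuples with the norm $\max\|X_i\|$. Let $X$ consist of the matrices $DMD$, where $D$ is diagonal with entries $\pm1$. These are lower triangular contractions with diagonal $rI$, so diagonal similarities show that $\rho_\E(X)\leq r$.

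Suppose $\|S^{-1}XS\|\leq t$, and let $H=(SS^*)^{-1}$. Then $M^*(DHD)M\leq t^2DHD$ for all $D$. Averaging over $D$ gives
\begin{equation}\label{diag}
\sum_{m=0}^NH_{mm}\big(|(Mf)_m|^2-t^2|f_m|^2\big)\leq0\qquad(f\in\C^n).
\end{equation}
Take the polynomial
$$f=(1+rw)\sum_{m=0}^{N-1}(w/z)^m+r\theta z^{1-N}w^N.$$
Then $f_0=1$, $(Mf)_0=r$, and $(Mf)_m=tf_m$ for $0<m<N$, while
$$f_N=r(1+\theta)z^{1-N},\qquad(Mf)_N=t^2(1+\theta)z^{1-N}.$$
After division by $t^2-r^2$, \eqref{diag} reads $\kappa^2H_{NN}\leq H_{00}$. Hence $\|S\|\|S^{-1}\|\geq\kappa$.

{\bf(3) The row norm.} Suppose $\|S^{-1}MS\|\leq t$, and let $T=t(M-rI)(t^2I-rM)^{-1}$. Then $S^{-1}TS$ is the image of the contraction $S^{-1}MS/t$ under an automorphism of the disk, so it is a contraction. Thus $\|T^N\|\leq\|S\|\|S^{-1}\|$. But $T$ is a polynomial in $J$ with lowest term $\frac{t(1-r^2)}{t^2-r^2}J$, so $\|T^N\|=\big(\frac{t(1-r^2)}{t^2-r^2}\big)^N$.
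\end{proof}

\begin{proof}[Proof of Corollary \ref{holder}]
Let $\delta=\|X-Y\|>0$, $r>\hat\rho(X)$ and $t=r+\delta^{1/n}$. If $t\geq1$, then $\hat\rho(Y)\leq t$. Otherwise Theorem \ref{similarity} and \eqref{kappa} give
$$\hat\rho(Y)\leq\|S^{-1}YS\|\leq t+\kappa\delta\leq r+2\delta^{1/n}.$$
Let $r\downarrow\hat\rho(X)$, and then exchange $X$ and $Y$.
\end{proof}

\subsection{The critical length}\label{cutoffproof}

\begin{proof}[Proof of Corollary \ref{cutoff}]
Let $\beta=b'(1)=(1-r)/(1+r)$, so that $k_*=N/\beta$.

{\bf(1)} By Theorem \ref{similarity} and \eqref{kappa}, for every $z\in(0,1)$,
$$\|\phi_X^k(I)\|^{1/2}\leq z^{-N}b(z)^k\leq\left(z^{-1}b(z)^{(1+\varepsilon)/\beta}\right)^N.$$
At $z=1$, the expression in parentheses has value $1$ and derivative $\varepsilon$. So it is less than $1$ for some $z<1$ depending only on $r$ and $\varepsilon$.

{\bf(2)} Let $\eta>0$. Choose a polynomial $f$ with $\|f\|_2=1$ and $\|(|b'|-\beta)f\|_2\leq\eta$ in $L^2$ of the unit circle. A normalized high power of $1+w$ will do. Let $\partial=w\frac{d}{dw}$. On the circle $\partial b=|b'|\,b$, so
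$$\|(\partial-k\beta)(b^kf)\|_2\leq k\eta+\|\partial f\|_2.$$
For $m\geq n$ we have $m-k\beta\geq\varepsilon N$. Hence the part of $b^kf$ of degree at least $n$ has norm at most
$$\frac{\eta}{\varepsilon\beta}+\frac{\|\partial f\|_2}{\varepsilon N}.$$
When $n>\deg f$, the remaining part is $M^kf$, and $\|b^kf\|_2=1$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
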